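\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\pp}{{\perp\perp}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newenvironment{pf}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}
\title{\bf The Representation of Generalized Convex Polyhedra without Local Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Luan and Yen proved that the nonempty generalized convex polyhedra of a locally convex Hausdorff space are the sums of a finitely generated convex set and a closed linear subspace. We study this theorem without local convexity. With one additional condition, the representation holds in every topological vector space. Among metrizable spaces with a continuous norm, it holds unchanged exactly in those whose quotients by infinite-dimensional closed subspaces are all locally convex. A normal form is obtained for all quasi-normed spaces with this property. Non-locally convex examples are constructed in every density up to the continuum, with any prescribed positive finite dimension for the common kernel of the continuous functionals on the completion.
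\end{quote}

\section{Introduction}

A convex polyhedron in $\R^n$ can be described by finitely many linear inequalities, or by finitely many points and directions. The equivalence of these descriptions is the Minkowski--Weyl theorem \cite[Theorem 19.1]{Rock}. In infinite dimensions, Bonnans and Shapiro \cite[Definition 2.195]{BS} impose the inequalities on a closed affine subspace and call the resulting set a \textit{generalized convex polyhedron}.

\medskip
Building on Zheng's work in Banach spaces \cite{Zheng}, Luan and Yen \cite[Theorem 2.7]{LY} showed that a nonempty subset of a locally convex Hausdorff space is a generalized convex polyhedron if and only if it is generated by finitely many points, finitely many directions, and a closed linear subspace. The subsequent theory in \cite{LYY,LNTY} keeps the assumption of local convexity, which supplies the Hahn--Banach theorem. A different characterization of polyhedrality, in complete linear metric spaces, is due to Banakh and Hetman \cite{BH}.

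\medskip
We say that a space has the \textit{representation property} if the conclusion of Luan and Yen holds in it. An elementary argument identifies this property with the Hahn--Banach extension property. The difficulty is to determine which spaces have it. Ribe \cite{Ribe} found necessary conditions for metrizable spaces, and Kalton \cite{K74} proved that a \textit{complete} metrizable space with the extension property is locally convex. In \cite[Lemma 6.1 and Theorem 6.2]{K95}, Kalton reached the same conclusion for quasi-normed spaces whose completion contains a basic sequence or is decomposable. In that paper he also constructed a separable quasi-normed space which has the extension property and is not locally convex. The continuous functionals on its completion have a one-dimensional common kernel. We know of no earlier structural characterization in the incomplete case.

\medskip
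This paper has three aims. The first is a representation formula valid in every topological vector space (Theorem \ref{general}). The second, and principal, aim is a necessary and sufficient condition for the representation property in metrizable spaces with a continuous norm (Theorem \ref{main}), together with a description of all quasi-normed spaces having the property (Theorem \ref{normal}). The third is to construct such spaces with a common kernel of any positive finite dimension and with any density up to the continuum (Theorem \ref{existence}). The construction does not use Kalton's example.

\medskip
Section 2 contains the general formula, Section 3 the characterizations, and Section 4 the construction. Section 5 records a consequence for linear programming.

\section{A Representation Formula in Arbitrary Topological Vector Spaces}

Let $X$ be a real topological vector space with dual $X^*$. For a linear subspace $M\subset X$, let $M^\perp\subset X^*$ be its annihilator, and put
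$$M^\pp=\{x\in X\mid \langle x^*,x\rangle=0\ \ \forall x^*\in M^\perp\}.$$
We call $M$ \textit{weakly closed} if $M=M^\pp$.

\begin{Definition}{\rm (See \cite[Definition 2.195]{BS} for locally convex $X$.) A \textit{generalized convex polyhedron} is a set
\begin{equation}\label{H}
D=\{x\in L\mid \langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,p\},
\end{equation}
where $L\subset X$ is a closed affine subspace, $x_i^*\in X^*$, and $\alpha_i\in\R$.}
\end{Definition}

We compare \eqref{H} with the representation
\begin{equation}\label{V}
D=\conv\{u_1,\dots,u_k\}+\cone\{v_1,\dots,v_\ell\}+X_0,
\end{equation}
where $u_i,v_j\in X$ and $X_0$ is a closed linear subspace.

\begin{Theorem}\label{general}
A nonempty set $D\subset X$ is a generalized convex polyhedron if and only if it has a representation \eqref{V} in which
\begin{equation}\label{sep}
X_0^\pp\cap\spn(D-D)=X_0.
\end{equation}
\end{Theorem}
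\begin{pf}
{\it Necessity:} We follow \cite{LY}. After a translation, $0\in D$, so that $L$ is linear. The subspace $X_0=L\cap\bigcap_i\ker x_i^*$ is closed and has a finite-dimensional algebraic complement $X_1$ in $L$. We have $D=(D\cap X_1)+X_0$, and the Minkowski--Weyl theorem in $X_1$ gives \eqref{V}. Since each $x_i^*$ lies in $X_0^\perp$ and $X_0\subset\spn(D-D)\subset L$, condition \eqref{sep} holds.

{\it Sufficiency:} We may assume $u_1=0$. Put $L=\spn(D-D)$. Then $L/X_0$ is a finite-dimensional subspace of the Hausdorff space $X/X_0$, so $L$ is closed. By the Minkowski--Weyl theorem, the image of $D$ in $L/X_0$ is defined by finitely many linear inequalities. By \eqref{sep}, the elements of $X_0^\perp$ separate the points of $L/X_0$, and hence induce all linear functionals on it. As $D=D+X_0$, we obtain \eqref{H}.
\end{pf}

In a locally convex space \eqref{sep} is automatic, so Theorem \ref{general} contains \cite[Theorem 2.7]{LY}.

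\begin{Example}{\rm For $X=L_p[0,1]$ with $0<p<1$ we have $X^*=\{0\}$. A half-line has the form \eqref{V} but not the form \eqref{H}. Thus \eqref{sep} cannot be omitted.}
\end{Example}

\begin{Definition}{\rm The space $X$ has the \textit{representation property} if its nonempty generalized convex polyhedra are exactly the sets \eqref{V}.}
\end{Definition}

\begin{Corollary}\label{weak}
The space $X$ has the representation property if and only if all its closed linear subspaces are weakly closed.
\end{Corollary}
\begin{pf}
Sufficiency follows from Theorem \ref{general}. For necessity, let $M$ be a closed subspace and $x\notin M$. Write $D=M+\R_+x$ in the form \eqref{H}. As $0\in D$ and $-x\in L\setminus D$, some index $i$ satisfies $\langle x_i^*,-x\rangle>\alpha_i\ge0$. The functional $x_i^*$ is bounded above on $M$, so it vanishes there. Hence $x\notin M^\pp$.
\end{pf}

The condition in Corollary \ref{weak} is a standard form of the Hahn--Banach extension property.

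\section{Metrizable Spaces with the Representation Property}

We use two theorems of Kalton \cite{K74}; see also \cite[Chapter 4]{KPR}.

\begin{Lemma}\label{kalton}{\rm (Kalton)} Let $Y$ be a complete metrizable topological vector space.

{\rm (a)} If every closed subspace of $Y$ is weakly closed, then $Y$ is locally convex.

{\rm (b)} If $Y$ admits a strictly weaker Hausdorff vector topology, then $Y$ contains an infinite basic sequence.
\end{Lemma}

In this section $X$ is metrizable and $Y$ is its completion. We identify $X^*$ with $Y^*$. The \textit{radical} of $Y$ is the subspace
$$N=\{y\in Y\mid\langle x^*,y\rangle=0\ \ \forall x^*\in X^*\}.$$
The convex hulls of the neighborhoods of $0$ in $Y$ define a weaker pseudometrizable locally convex topology $\mu$ with the same dual. Thus $Z^\pp$ is the $\mu$-closure of $Z$ for every subspace $Z\subset Y$. We call $Z$ \textit{large} if there is a continuous seminorm $r$ on $Z$ with $\dim(Z/\ker r)=\infty$.

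The next proposition carries the representation property from $X$ to the large subspaces of its completion, which need not meet $X\setminus\{0\}$.

\begin{Proposition}\label{transfer}
If $X$ has the representation property, then every large closed subspace $Z$ of $Y$ is weakly closed. In particular, $N\subset Z$.
\end{Proposition}
\begin{pf}
Suppose that $y\in Z^\pp\setminus Z$. We shall find a closed subspace of $X$ which is not weakly closed.

{\it Step 1: We may assume $y\in X$.} We first arrange that $y\notin N$. If $y\in N$ and $Z\not\subset N$, add an element of $Z\setminus N$ to $y$. If $y\in N$ and $Z\subset N$, take $x\in X\setminus\{0\}$. Then $x\notin N$ by Corollary \ref{weak}, and we replace $Z$ and $y$ by $Z+\R x$ and $y+x$. The new subspace is closed and large, and it does not contain $y+x$.

Now choose $x^*\in X^*$ with $\langle x^*,y\rangle=1$, and $x'\in X$ with $\langle x^*,x'\rangle\ne0$. The map $w\mapsto w+\langle x^*,w\rangle(x'-y)$ is a topological automorphism of $Y$ taking $y$ to $x'$. Replace $Z$ and $y$ by their images.

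{\it Step 2: A chain of hyperplanes.} Let $r$ witness that $Z$ is large, and let $P$ be the infinite-dimensional space of linear functionals on $Z$ dominated by a multiple of $r$. Starting with $Z_0=Z$, we choose $\varphi_n\in P$ such that
$$Z_n:=Z_{n-1}\cap\ker\varphi_n\ne Z_{n-1},\qquad y\in Z_n^\pp.$$
To see that this is possible, note that the restrictions of the elements of $P$ to $Z_{n-1}$ form an infinite-dimensional space. Call a nonzero restriction $\varphi$ \textit{bad} if $y\notin(\ker\varphi)^\pp$. Since $y\in Z_{n-1}^\pp$, a bad $\varphi$ has an extension in $Y^*$ which is nonzero at $y$. For the same reason, any two continuous extensions of a functional on $Z_{n-1}$ agree at $y$. Given two independent bad functionals, some nonzero linear combination of them has an extension vanishing at $y$, and so it is not bad. Hence $\varphi_n$ exists.

Since $Z_{n-1}\setminus Z_n$ is dense in $Z_{n-1}$, we can choose $z_n\in Z_{n-1}\setminus Z_n$ with $z_n\to y$ in $\mu$. Then $\varphi_k(z_n)=0$ for $k<n$, and $\varphi_n(z_n)\ne0$. Solving triangular systems gives $\psi_n\in\spn\{\varphi_1,\dots,\varphi_n\}$ with $\psi_n(z_k)=\delta_{nk}$ for all $k$. Choose $C_n\ge1$ with $|\psi_n|\le C_nr$.

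{\it Step 3: Perturbation into $X$.} Let $\|\cdot\|$ be an $F$-norm defining the topology of $Y$. Thus it is subadditive and $\|tw\|\le\|w\|$ for $|t|\le1$. The seminorm $\rho(z+ty)=r(z)+|t|$ is continuous on $Z+\R y$, because $Z$ is closed. So there is $\eta>0$ such that $\rho(w)=1$ implies $\|w\|\ge\eta$. By density, choose $w_n\in Y$ with
$$x_n:=z_n+w_n\in X,\qquad \|C_nw_n\|\le2^{-n-1}\eta.$$
Let $M$ be the closed span of the $x_n$ in $X$. Since $x_n\to y$ in $\mu$, we have $y\in M^\pp$. On the other hand, consider a finite sum $z=\sum t_nz_n$ and put $s=\rho(z-y)=r(z)+1$. Then $s\ge1$ and $|t_n|=|\psi_n(z)|\le C_ns$. Therefore
$$\Big\|\sum t_nx_n-y\Big\|\ge\Big\|\frac{z-y}{s}\Big\|-\sum\Big\|\frac{t_n}{s}w_n\Big\|\ge\frac\eta2.$$
Thus $y\notin M$, contrary to Corollary \ref{weak}.
\end{pf}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $X$ be a metrizable topological vector space admitting a continuous norm. Then $X$ has the representation property if and only if $X/M$ is locally convex for every infinite-dimensional closed subspace $M\subset X$.
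\end{Theorem}
\begin{pf}
{\it Necessity:} Let $\overline M$ be the closure of $M$ in $Y$. The norm extends to a continuous seminorm on $Y$, which shows that every closed subspace containing $\overline M$ is large. By Proposition \ref{transfer}, all closed subspaces of $Y/\overline M$ are weakly closed. Lemma \ref{kalton}(a) implies that $Y/\overline M$ is locally convex. Since $M$ is dense in $\overline M$, the natural map $X/M\to Y/\overline M$ preserves the quotient $F$-norms. Hence $X/M$ is locally convex.

{\it Sufficiency:} An infinite-dimensional closed subspace $M$ is weakly closed because $X/M$ is Hausdorff and locally convex. A finite-dimensional subspace is closed for the continuous norm, so it is weakly closed too. Apply Corollary \ref{weak}.
\end{pf}

The following consequence extends \cite[Lemma 6.1(2)]{K95} from quasi-normed spaces to all metrizable spaces. It applies, for instance, whenever $X$ contains an infinite-dimensional normable subspace.

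\begin{Corollary}\label{rigid}
Suppose that $Y$ has an infinite-dimensional closed subspace $Z$ admitting a continuous norm. Then $X$ has the representation property if and only if it is locally convex.
\end{Corollary}
\begin{pf}
Only necessity needs proof. By Proposition \ref{transfer}, the infinite-dimensional closed subspaces of $Z$ are weakly closed in $Y$. The finite-dimensional ones are weakly closed in $Z$, so $Z$ is locally convex by Lemma \ref{kalton}(a). Considering kernels, we also see that every element of $Z^*$ extends continuously to $Y$. The original topology of $Z$ and $\mu|_Z$ are therefore metrizable locally convex topologies with the same dual, so they coincide. In particular, the norm on $Z$ is dominated by a continuous seminorm of $Y$. As in the preceding proof, $Y/Z$ is locally convex.

Let $y_n\to0$ in $\mu$. Then $y_n+Z\to0$ in $Y/Z$, so $y_n-z_n\to0$ in $Y$ for some $z_n\in Z$. It follows that $z_n\to0$ in $\mu$, and hence in $Y$. Thus $y_n\to0$ in $Y$, and the topology of $Y$ is $\mu$.
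\end{pf}

For quasi-normed spaces we can describe the quasi-norm itself. A map $\Omega$ from a normed space $(X,\|\cdot\|_0)$ to a quasi-normed space is \textit{quasi-linear} if $\Omega(tx)=t\Omega(x)$ for all real $t$ and, for some constant $C$,
$$\|\Omega(x+x')-\Omega(x)-\Omega(x')\|\le C(\|x\|_0+\|x'\|_0).$$
A real function on $X$ will be called \textit{singular} if it is unbounded on the $\|\cdot\|_0$-unit ball of every infinite-dimensional subspace. We call a quasi-Banach space \textit{Artinian} if it has no infinite strictly decreasing sequence of closed subspaces.

\begin{Theorem}\label{normal}
For a quasi-normed space $X$, the following are equivalent:

{\rm (a)} $X$ has the representation property;

{\rm (b)} $X^*$ separates points, and $X/M$ is normable for every infinite-dimensional closed subspace $M$;

{\rm (c)} the quasi-norm of $X$ is equivalent to $\|x\|_0+\|\Omega(x)\|$, where $\|\cdot\|_0$ is a norm, $\Omega$ is a quasi-linear map from $(X,\|\cdot\|_0)$ to an Artinian quasi-Banach space $A$, and $\dist(\Omega(\cdot),A_0)$ is singular for every proper closed subspace $A_0$ of $A$.

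\noindent If $X$ is infinite-dimensional, the space $A$ in {\rm (c)} is isomorphic to the radical $N$ of its completion.
\end{Theorem}
\begin{pf}
By the Aoki--Rolewicz theorem \cite[Chapter 1]{KPR}, we may assume that some positive power of the quasi-norm is subadditive. Define on $Y$ the continuous seminorm
\begin{equation}\label{envelope}
\|y\|_0=\sup\{|\langle x^*,y\rangle|\mid\|x^*\|\le1\}.
\end{equation}
Under either (a) or (b), it is a norm on $X$. Since a locally convex quasi-normed space is normable, Theorem \ref{main} shows that (a) and (b) are equivalent.

(a) $\Rightarrow$ (c). The seminorm \eqref{envelope} induces a continuous norm on $Y/N$. Hence the finite-dimensional subspaces of $Y/N$ are weakly closed, and the infinite-dimensional closed ones have large preimages in $Y$. By Proposition \ref{transfer} and Lemma \ref{kalton}(a), $Y/N$ is normable. Thus $\|y\|_0$ is equivalent to $\dist(y,N)$.

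Take $A=N$. Choosing along each line of $X$, we obtain a homogeneous map $\Omega:X\to N$ and a constant $C$ with
\begin{equation}\label{selection}
\|x-\Omega(x)\|\le C\|x\|_0.
\end{equation}
Applying \eqref{selection} to $x$, $x'$ and $x+x'$ shows that $\Omega$ is quasi-linear. The same inequality shows that $\|x\|$ is equivalent to $\|x\|_0+\|\Omega(x)\|$.

Suppose that $N\supsetneq N_1\supsetneq N_2\supsetneq\cdots$ are closed subspaces. Choose $z_n\in N_n\setminus N_{n+1}$, and let $Z_n$ be the closed span of $\{z_k\mid k\ge n\}$. Then $Z_{n+1}$ is a closed hyperplane of $Z_n$. So $Z_1^*$ is infinite-dimensional, and the analogue of \eqref{envelope} on $Z_1$ shows that $Z_1$ is large. Proposition \ref{transfer} gives $N\subset Z_1\subset N_1$, a contradiction. Hence $N$ is Artinian.

Finally, suppose that $A_0\subset N$ is a closed subspace and $\dist(\Omega(x),A_0)\le C'\|x\|_0$ on an infinite-dimensional subspace $M$. The closure of $M$ in $Y$ is large, so each $\xi\in N$ is a limit of vectors $x_k\in M$. Then $\|x_k\|_0\to0$, and $\Omega(x_k)\to\xi$ by \eqref{selection}. Thus $\xi\in A_0$, and so $A_0=N$.

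(c) $\Rightarrow$ (a). Now $\|\cdot\|_0$ is the norm given in (c). Equip $T=A\times X$ with the quasi-norm
$$\|(\xi,x)\|=\|\xi+\Omega(x)\|+\|x\|_0.$$
Both $A$ and $X$ are topological subspaces of $T$. Let $M$ be an infinite-dimensional closed subspace of $X$, let $Z$ be its closure in $T$, and put $A_0=A\cap Z$. The quotient $A/A_0$ is Artinian. It has no infinite basic sequence, since the closed spans of the tails would decrease strictly. By Lemma \ref{kalton}(b), the continuous injection $A/A_0\to T/Z$ is a topological embedding.

For $x\in M$, the vector $(-\Omega(x),0)$ is congruent modulo $Z$ to $(-\Omega(x),x)$, whose quasi-norm is $\|x\|_0$. Hence $\dist(\Omega(x),A_0)\le C\|x\|_0$ on $M$. By (c), $A_0=A$, that is, $A\subset Z$.

If $x\in X$, $x_k\in M$ and $\|x-x_k\|_0\to0$, then the vectors $(\Omega(x-x_k),x_k)$ lie in $Z$ and converge to $(0,x)$. So $x\in Z\cap X=M$. Thus $M$ is $\|\cdot\|_0$-closed, as is every finite-dimensional subspace. The Hahn--Banach theorem for $\|\cdot\|_0$ and Corollary \ref{weak} give (a).

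For the last assertion, take $M=X$ above. This shows that $X$ is dense in $T$, so $Y$ is the completion of $T$. Taking $M=\ker x^*$ for each $x^*\in X^*$ gives $A\subset N$. Since $Y/A$ is isomorphic to the completion of $(X,\|\cdot\|_0)$, we also have $N\subset A$.
\end{pf}

\begin{Remark}\label{finite}{\rm An infinite-dimensional Artinian space has a minimal infinite-dimensional closed subspace. Such a subspace is \textit{atomic}: all its proper closed subspaces are finite-dimensional. So, unless $Y$ contains an atomic subspace, we may take $A=\R^d$. Condition (c) then says that the quasi-norm is equivalent to
\begin{equation}\label{form}
\|x\|_0+|F_1(x)|+\dots+|F_d(x)|,
\end{equation}
where the $F_j$ are quasi-linear functionals all of whose nontrivial linear combinations are singular. None of our proofs depends on whether atomic spaces exist.}
\end{Remark}

\section{Non-Locally Convex Spaces with the Representation Property}

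We show that every $d$ occurs in \eqref{form}, and that separability is not necessary.

\begin{Theorem}\label{existence}
Let $d\ge1$ be an integer and let $\aleph_0\le\kappa\le2^{\aleph_0}$. There is a non-locally convex quasi-normed space of density $\kappa$ which has the representation property and whose completion has a radical of dimension $d$.
\end{Theorem}

The case $d=1$, $\kappa=\aleph_0$ is Kalton's \cite{K95}, as is the idea of obtaining singular functionals from entropy functions. We also use a variant of Schlumprecht's norm \cite{Sch}, the factorization argument of Odell and Schlumprecht \cite{OS}, the rapidly increasing sequences of Gowers and Maurey \cite{GM}, and coding in the manner of Maurey and Rosenthal \cite{MR}. We code only signs, which allows uncountable index sets. All the required estimates are proved below.

\medskip
Let $\Gamma$ be the set of ordinals less than $\kappa$, and let $c_{00}$ be the space of finitely supported real functions on $\Gamma$. A \textit{unit vector} is one of $\ell_1$-norm $1$. For $E\subset\Gamma$, write $Ex$ for the product of $x$ and the indicator of $E$.

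A sequence of vectors is \textit{successive} if the support of each term precedes the supports of all later terms; zero terms are allowed. A sequence $(x_t)$ is \textit{$r$-successive} if $\Gamma$ has a partition into intervals $H_1,\dots,H_r$ such that each sequence $(H_jx_t)_t$ is successive. An \textit{$r$-block subspace} is the span of an infinite $r$-successive sequence of nonzero vectors. Its \textit{tails} are obtained by discarding finitely many initial terms. Vectors chosen in turn from sufficiently late tails are again $r$-successive.

\begin{Lemma}\label{block}
For every infinite-dimensional subspace $M\subset c_{00}$ there are $r$ and an $r$-block subspace $V$ such that every unit vector $a\in V$ satisfies $\sum_\gamma a(\gamma)=0$ and $\|a-x\|_1\le1/20$ for some $x\in M$.
\end{Lemma}
\begin{pf}
Vanishing on a finite set is a condition of finite codimension, so $M$ contains disjointly supported unit vectors $b_n$. The closure of the union of their supports in the ordinal interval $[0,\kappa]$ is compact and countable. Passing to a subsequence, we may assume that the probability measures $|b_n|$ converge weakly on this set. Choose atoms $\beta_1<\dots<\beta_r$ of the limit with total mass greater than $20/21$. Each point lies in at most one support, so the $\beta_j$ are limit ordinals. Put $\beta_0=0$.

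Whenever $\beta_{j-1}\le\gamma_j<\beta_j$, the intervals $(\gamma_j,\beta_j]$ are clopen. Hence $|b_n|$ has mass greater than $20/21$ on $\bigcup_j(\gamma_j,\beta_j)$ for all large $n$. We select a subsequence $(b_{n_k})$ recursively, at each step taking $\gamma_j$ above those points of the previously selected supports which precede $\beta_j$. The corresponding restrictions $c_k$ of $b_{n_k}$ are $r$-successive and satisfy $\|b_{n_k}-c_k\|_1\le\|c_k\|_1/20$. By disjointness, their span has the required approximation property. Finally, choose a nonzero vector with coordinate sum $0$ in each $\spn\{c_{2k-1},c_{2k}\}$, and let $V$ be the span of these vectors.
\end{pf}

Put $f(t)=\log_2(1+t)$ and $g(t)=t/f(t)$, with $g(0)=\ln2$. The formula $g(t)=\ln2\int_0^1(1+t)^s\,ds$ shows that $g$ is increasing and concave. For $t\ge1$,
\begin{equation}\label{fg}
g(t)\ge1,\qquad f(t)\le2f(\sqrt t),\qquad \sqrt t\le2g(t).
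\end{equation}
There is a norm on $c_{00}$ satisfying
$$\|x\|_S=\max\Big\{\|x\|_\infty,\ \sup_{\ell\ge15}p_\ell(x)\Big\},\quad
p_\ell(x)=\frac{[x]_\ell}{f(\ell)},\quad [x]_\ell=\max\sum_{i=1}^\ell\|E_ix\|_S,$$
where the last maximum is over partitions of $\Gamma$ into $\ell$ possibly empty intervals. Indeed, iterating these equations from $\|\cdot\|_\infty$ gives an increasing sequence of norms bounded by $\|\cdot\|_1$, and its limit is a solution. All these norms are monotone in $|x|$. Moreover, $[x]_\ell$ increases with $\ell$, and $\|x\|_S\le[x]_\ell\le\|x\|_1$. If $E_1,\dots,E_n$ are the supports of an $r$-successive sequence, splitting along the $H_j$ gives
\begin{equation}\label{lower}
\sum_{t=1}^n\|E_tv\|_S\le r[v]_n.
\end{equation}

Let $B=\{v\ge0\mid\|v\|_S\le1\}$. For $h,v\ge0$ put $\langle h,\ln v\rangle=\sum_{\gamma\in\supp h}h(\gamma)\ln v(\gamma)$, with $\ln0=-\infty$. If $U\supset B$ is a convex set of nonnegative vectors, bounded in $\|\cdot\|_\infty$, its \textit{entropy function} is
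$$\Lambda_U(h)=\sup_{v\in U}\langle h,\ln v\rangle\qquad(h\ge0).$$
It is finite and positively homogeneous. Averaging two elements of $U$ gives the upper bound in
\begin{equation}\label{entropy}
0\le\Lambda_U(h)+\Lambda_U(h')-\Lambda_U(h+h')\le(\ln2)\|h+h'\|_1,
\end{equation}
and the lower bound is immediate.

\begin{Lemma}\label{flat}
Let $V$ be an $r$-block subspace and $L\ge2$ an integer. There are a unit vector $a\in V$ and a vector $y\ge0$ with the same support such that $[y]_L\le1$ and
$$\langle|a|,\ln(v/y)\rangle\le\ln(4r\|v\|_S)\qquad\forall v\ge0.$$
\end{Lemma}
\begin{pf}
Choose $k$ so that $n=L^k\ge15$ and $rf(n)\le2^k$. Take $r$-successive unit vectors $b_1,\dots,b_n\in V$ with supports $E_t$. For $0\le j\le k$, divide them into consecutive groups of size $L^j$, and let $\lambda_j$ be the mean of $\Lambda_B(|b|)$ over the group averages $b$.

For $v\in B$ we have $\langle|b_t|,\ln v\rangle\le\Lambda_B(|b_t|)+\ln\|E_tv\|_S$. Concavity of the logarithm and \eqref{lower} yield
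$$\lambda_k-\lambda_0\le\ln(rf(n)/n)\le k\ln(2/L).$$
So $\lambda_{j+1}-\lambda_j\le\ln(2/L)$ for some $j$. Hence there are $r$-successive unit vectors $a_1,\dots,a_L\in V$ whose average $a$ satisfies
$$\Lambda_B(|a|)\le\frac1L\sum_i\Lambda_B(|a_i|)+\ln(2/L).$$
By compactness, $\Lambda_B(|a_i|)$ is attained at some $y_i\in B$ with $\supp y_i=\supp a_i$. Put $y=(2rL)^{-1}\sum_iy_i$. Then $\langle|a|,\ln y\rangle\ge\Lambda_B(|a|)-\ln(4r)$, which gives the stated inequality. For each $j$, a partition into $L$ intervals cuts the vectors $H_jy_1,\dots,H_jy_L$ into fewer than $2L$ nonzero pieces, each lying in $B$. Thus $[y]_L\le1$.
\end{pf}

\begin{Lemma}\label{ris}
Let $y_1,\dots,y_n$ be successive, with $[y_t]_{L_t}\le1$, where $L_t\ge n$ and $f(L_t)\ge\sum_{s<t}\|y_s\|_1$. Then $y=\sum_ty_t$ satisfies
$$\|y\|_S\le4g(n),\qquad [y]_\ell\le10g(n)\ \ (\ell\le\sqrt n),\qquad p_\ell(y)\le2+\frac n{f(\ell)}\ \ (\ell\ge15).$$
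\end{Lemma}
\begin{pf}
For $I\subset\{1,\dots,n\}$ put $y_I=\sum_{t\in I}y_t$. Let $k=|I|\ge1$ and $\ell\ge15$, and let $t_0$ be the last index with $L_{t_0}<\ell$, if there is one. The terms before $t_0$ contribute at most $f(L_{t_0})/f(\ell)\le1$ to $p_\ell(y_I)$. The term $t_0$ contributes at most $1$, and each remaining term at most $1/f(\ell)$. Hence
\begin{equation}\label{large}
p_\ell(y_I)\le2+k/f(\ell).
\end{equation}

Let $C\ge0$ be the least constant with $\|y_I\|_S\le Cg(|I|)$ for all $I$. For $\ell\le\sqrt k$, a partition into $\ell$ intervals splits fewer than $\ell$ of the $y_t$, and each split vector contributes at most $[y_t]_\ell\le1$. The other vectors form $\ell$ groups. By concavity and \eqref{fg},
\begin{equation}\label{small}
[y_I]_\ell\le\ell+C\ell g(k/\ell)\le(2+2C)g(k).
\end{equation}
As $f(15)=4$, this gives $p_\ell(y_I)\le\frac12(1+C)g(k)$ for $15\le\ell\le\sqrt k$. For the other $\ell\ge15$, \eqref{large} and \eqref{fg} give $p_\ell(y_I)\le4g(k)$. Also $\|y_I\|_\infty\le1$. Therefore $C\le\max\{4,(1+C)/2\}$, and so $C\le4$. Take $I=\{1,\dots,n\}$ in \eqref{large} and \eqref{small}.
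\end{pf}

Fix an integer $m\ge2$. Choose an infinite set $J$ of integers $n\ge15$ with $f(n),g(n)\ge m^2$, so sparse that $\ell\le\min\{\sqrt n,f(n)\}$ whenever $\ell<n$ both belong to $J$. For $n\in J$, call $(a,u)$ an \textit{$n$-pair} if $a$ is a unit vector, $u\in B$, $\supp u=\supp a$, and
\begin{gather}
p_\ell(u)\le m^{-2}\qquad\forall\ell\in J\setminus\{n\},\label{orth}\\
\langle|a|,\ln(v/u)\rangle\le\ln\big(f(m)p_n(v)\big)\qquad\forall v\ge0.\label{fit}
\end{gather}

\begin{Lemma}\label{pairs}
If $f(m)\ge40r^3$, then for every $r$-block subspace $V$ and every $n\in J$ there is an $n$-pair $(a,u)$ with $a\in V$.
\end{Lemma}
\begin{pf}
Apply Lemma \ref{flat} $n$ times in tails of $V$. We obtain $r$-successive vectors $a_t$ and corresponding $y_t$, with parameters $L_t\ge n$ satisfying $f(L_t)\ge\sum_{s<t}\|y_s\|_1$. Put
$$a=\frac1n\sum_ta_t,\qquad u=\frac1{10rg(n)}\sum_ty_t.$$
Apply Lemma \ref{ris} to each sequence $(H_jy_t)_t$ and sum over $j$. This gives $u\in B$. For $\ell\in J$, it also gives $p_\ell(u)\le1/f(\ell)$ if $\ell<n$, and $p_\ell(u)\le3/(10g(n))$ if $\ell>n$. So \eqref{orth} holds. With $E_t=\supp a_t$, Lemma \ref{flat} and \eqref{lower} give
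$$\langle|a|,\ln(v/u)\rangle\le\frac1n\sum_t\ln\big(40r^2g(n)\|E_tv\|_S\big)\le\ln\big(40r^3p_n(v)\big),$$
which proves \eqref{fit}.
\end{pf}

The next proposition provides functionals which are almost additive and yet far from linear on every infinite-dimensional subspace.

\begin{Proposition}\label{almost}
There are homogeneous functions $G_m:c_{00}\to\R$, $m\ge2$, with $|G_m(x)|\le\|x\|_1$ and
\begin{equation}\label{defect}
|G_m(x+y)-G_m(x)-G_m(y)|\le\frac4{f(m)}(\|x\|_1+\|y\|_1),
\end{equation}
having the following property. For every infinite-dimensional subspace $M$ and all sufficiently large $m$, there are $x_1,\dots,x_m\in M$ with $\|x_t\|_1\le2$ and
\begin{equation}\label{gap}
G_m\Big(\frac1m\sum_tx_t\Big)-\frac1m\sum_tG_m(x_t)\ge\frac14.
\end{equation}
\end{Proposition}
\begin{pf}
{\it Step 1: Definition of $G_m$.} There is a countable set $\Sigma\subset\{-1,1\}^\Gamma$ which realizes every choice of signs on every finite subset of $\Gamma$. To obtain it, map $\Gamma$ injectively into $\R$ and take the $\pm1$-valued right-continuous step functions with finitely many jumps, all at rational points. Fix an injection $\sigma$ from the set of finite sequences in $\Sigma$, including the empty sequence, into $J$.

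A \textit{chain} is a sequence $(a_t,u_t,s_t)_{t=1}^m$ in which the $a_t$ have disjoint supports, $s_t\in\Sigma$ agrees with the sign of $a_t$ on $\supp a_t$, and $(a_t,u_t)$ is an $n_t$-pair for $n_t=\sigma(s_1,\dots,s_{t-1})$. Associate with it the vectors
$$a=\frac1m\sum_ta_t,\qquad u=\sum_tu_t,\qquad w=(\supp a^+)\,u.$$
Let $U$ be the convex hull of $B$ and all these vectors $u$. Let $W$ be the convex hull of $0$ and all these vectors $w$. Put $U'=U+mW$ and
$$\Phi(h)=\frac{\Lambda_{U'}(h)-\Lambda_U(h)}{\ln(1+m)},\qquad G_m(x)=\Phi(x^+)-\Phi(x^-).$$
We have $U\subset U'$, and each element of $U'$ is dominated by an element of $(1+m)U$. Hence $0\le\Phi(h)\le\|h\|_1$. Thus $G_m$ is homogeneous and $|G_m(x)|\le\|x\|_1$.

By \eqref{entropy}, $|\Phi(h+h')-\Phi(h)-\Phi(h')|\le\|h+h'\|_1/f(m)$. Apply this twice to each side of
$$(x+y)^++x^-+y^-=(x+y)^-+x^++y^+.$$
This vector has $\ell_1$-norm at most $\|x\|_1+\|y\|_1$, so \eqref{defect} follows.

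{\it Step 2: The value on a chain.} Fix a chain with $\|a^+\|_1=1/2$. Put $E_t=\supp a_t$, $E^\pm=\supp a^\pm$, and
$$q(v)=\frac1m\sum_tp_{n_t}(E_tv).$$
This is a seminorm, monotone in $|v|$. By \eqref{fit} and concavity,
\begin{equation}\label{chainfit}
\langle|a|,\ln(v/u)\rangle\le\ln\big(f(m)q(v)\big)\qquad\forall v\ge0.
\end{equation}

Consider any chain, with its data denoted by primes. By \eqref{orth}, the terms $p_{n_t}(u'_i)$ with $n_t\ne n'_i$ have total sum at most $1$. If $n_t=n'_i$, then $t=i$ and $s_j=s'_j$ for all $j<t$, and the corresponding term is at most $1$. Therefore $q(u')\le(1+m)/m\le2$. Since $q\le1$ on $B$, we get $q\le2$ on $U$.

Among the indices $t$ with $n_t=n'_t$, all except possibly the largest satisfy $s_t=s'_t$. For these indices there is no point at which $a_t<0<a'_t$, so the corresponding terms contribute nothing to $q(E^-w')$. Hence $q(E^-w')\le2/m$, and consequently $q(E^-v)\le4$ for all $v\in U'$.

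For either sign, if $v\ge0$ and $q(E^\pm v)\le4$, then \eqref{chainfit} gives
$$\langle a^\pm,\ln(v/u)\rangle\le\big\langle|a|,\ln\big((u+E^\pm v)/u\big)\big\rangle\le\ln(6f(m)).$$
It follows that
$$\Lambda_U(a^+)\le\langle a^+,\ln u\rangle+\ln(6f(m)),\qquad
\Lambda_{U'}(a^-)\le\langle a^-,\ln u\rangle+\ln(6f(m)).$$
Testing with $u+mw\in U'$ and $u\in U$ gives
$$\Lambda_{U'}(a^+)\ge\langle a^+,\ln u\rangle+\tfrac12\ln(1+m),\qquad
\Lambda_U(a^-)\ge\langle a^-,\ln u\rangle.$$
Together, these four inequalities yield
\begin{equation}\label{value}
G_m(a)\ge\frac12-\frac{2\ln(6f(m))}{\ln(1+m)}.
\end{equation}

{\it Step 3: A chain near $M$.} Take $r$ and $V$ from Lemma \ref{block}, and let $f(m)\ge40r^3$. We build a chain recursively. Once $s_1,\dots,s_{t-1}$ are known, Lemma \ref{pairs} gives an $n_t$-pair $(a_t,u_t)$ with $a_t$ in a sufficiently late tail of $V$. As $(-a_t,u_t)$ is also an $n_t$-pair, we may assume $G_m(a_t)\le0$. We then choose $s_t$. The resulting $a$ has coordinate sum $0$, so \eqref{value} applies.

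Choose $x_t\in M$ with $\|x_t-a_t\|_1\le1/20$. Their average is within $1/20$ of $a$. By \eqref{defect}, moving a unit vector by at most $1/20$ changes $G_m$ by at most $1/20+8/f(m)$. So the left side of \eqref{gap} is at least
$$\frac25-\frac{16}{f(m)}-\frac{2\ln(6f(m))}{\ln(1+m)},$$
which exceeds $1/4$ for large $m$.
\end{pf}

\noindent{\bf Proof of Theorem \ref{existence}.} Choose $1=m_0<m_1<\cdots$ so that $\delta_k=4/f(m_k)$ satisfies $k!\,\delta_km_{k-1}\le2^{-k}$ for $k\ge1$. Iterating \eqref{defect} gives
\begin{equation}\label{iterate}
\Big|G_{m_k}\Big(\sum_{i=1}^nz_i\Big)-\sum_{i=1}^nG_{m_k}(z_i)\Big|\le\delta_kn\sum_{i=1}^n\|z_i\|_1.
\end{equation}
Let $e_\gamma$ be the coordinate vectors. For a bounded real sequence $c=(c_k)$ define
$$F_c(x)=\sum_{k=1}^\infty c_k\,k!\Big(G_{m_k}(x)-\sum_\gamma x(\gamma)G_{m_k}(e_\gamma)\Big).$$
The series converges on $c_{00}$ by \eqref{iterate}, and $F_c$ is quasi-linear for $\|\cdot\|_1$ by \eqref{defect}.

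We claim that $F_c$ is singular whenever $c_k\not\to0$. Given an infinite-dimensional subspace $M$ and a large $K$, take $x_1,\dots,x_m\in M$ from Proposition \ref{almost} with $m=m_K$. For a function $F$, write
$$\Delta F=F\Big(\frac1m\sum_tx_t\Big)-\frac1m\sum_tF(x_t).$$
This expression vanishes for linear $F$. We have $\Delta G_{m_K}\ge1/4$, and $|\Delta G_{m_k}|\le4$ for $k<K$. For $k>K$, \eqref{iterate} gives $k!\,|\Delta G_{m_k}|\le2\,k!\,\delta_km_K\le2^{1-k}$. Hence
$$|\Delta F_c|\ge\tfrac14|c_K|\,K!-\|c\|_\infty\big(8(K-1)!+2\big).$$
The right side is unbounded above as $K$ varies. If $|F_c|\le C$ on the unit ball of $M$, then $|\Delta F_c|\le4C$, a contradiction. The claim follows.

Let $F_1,\dots,F_d$ correspond to the indicators of $d$ disjoint infinite sets of positive integers. All their nontrivial linear combinations are singular. Let $X$ be $c_{00}$ with the quasi-norm $\|x\|_1+\sum_j|F_j(x)|$. By Theorem \ref{normal} and Remark \ref{finite}, $X$ has the representation property, and the radical $N$ of its completion $Y$ has dimension $d$. As $N\ne\{0\}$, the space $X$ is not locally convex. As $Y/N$ is isomorphic to $\ell_1(\Gamma)$, the density of $X$ is $\kappa$. \hfill$\Box$

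\begin{Remark}{\rm By Corollary \ref{rigid}, these completions contain no infinite basic sequence. For uncountable $\kappa$, they are nonseparable counterparts of the space in \cite{K95}.}
\end{Remark}

\begin{Example}{\rm The continuous norm cannot be omitted from Theorem \ref{main}. Let $X$ be one of the spaces just constructed. Each $X\times\R^n$ satisfies Theorem \ref{normal}(c). If a point lies outside a closed subspace of $X\times\R^{\mathbb N}$, then its projection to some $X\times\R^n$ lies outside the closure of the projected subspace. Hence $X\times\R^{\mathbb N}$ has the representation property. Its quotient by $\{0\}\times\R^{\mathbb N}$ is $X$, which is not locally convex.}
\end{Example}

\section{Solution Existence in Linear Optimization}

Let $X$ be an arbitrary topological vector space, $D\subset X$ a nonempty generalized convex polyhedron, and $x^*\in X^*$. Consider the problem
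$${\rm (LP)}\qquad\min\{\langle x^*,x\rangle\mid x\in D\}.$$
By Theorem \ref{general}, $D$ has a representation \eqref{V}. The argument of \cite[Section 3]{LY} therefore gives the following existence theorem without local convexity.

\begin{Theorem}
The following are equivalent:

{\rm (a)} {\rm (LP)} has a solution;

{\rm (b)} $x^*$ is bounded below on $D$;

{\rm (c)} $x^*\in X_0^\perp$ and $\langle x^*,v_j\rangle\ge0$ for $j=1,\dots,\ell$.
\end{Theorem}
\begin{pf}
Clearly (a) implies (b). Applying (b) on $u_1+X_0$ and on the half-lines $u_1+\R_+v_j$ gives (c). Under (c), formula \eqref{V} yields $\langle x^*,x\rangle\ge\min_i\langle x^*,u_i\rangle$ for all $x\in D$. So one of the points $u_i$ is a solution.
\end{pf}

\begin{thebibliography}{99}
\bibitem{BH} T. Banakh and I. Hetman, {\it A ``hidden'' characterization of polyhedral convex sets}, arXiv:1106.2227.

\bibitem{BS} J. F. Bonnans and A. Shapiro, {\it Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

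\bibitem{GM} W. T. Gowers and B. Maurey, {\it The unconditional basic sequence problem}, J. Amer. Math. Soc. 6 (1993), 851--874.

\bibitem{K74} N. J. Kalton, {\it Basic sequences in $F$-spaces and their applications}, Proc. Edinburgh Math. Soc. 19 (1974), 151--167.

\bibitem{K95} N. J. Kalton, {\it The basic sequence problem}, Studia Math. 116 (1995), 167--187; arXiv:math/9408205.

\bibitem{KPR} N. J. Kalton, N. T. Peck and J. W. Roberts, {\it An $F$-space Sampler}, Cambridge University Press, 1984.

\bibitem{LNTY} N. N. Luan, N. M. Nam, N. N. Thieu and N. D. Yen, {\it Relationships between polyhedral convex sets and generalized polyhedral convex sets}, arXiv:2212.12100.

\bibitem{LYY} N. N. Luan, J.-C. Yao and N. D. Yen, {\it On some generalized polyhedral convex constructions}, arXiv:1705.06892.

\bibitem{LY} N. N. Luan and N. D. Yen, {\it A representation of generalized convex polyhedra and applications}, arXiv:1705.06874.

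\bibitem{MR} B. Maurey and H. P. Rosenthal, {\it Normalized weakly null sequence with no unconditional subsequence}, Studia Math. 61 (1977), 77--98.

\bibitem{OS} E. Odell and Th. Schlumprecht, {\it The distortion problem}, Acta Math. 173 (1994), 259--281.

\bibitem{Ribe} M. Ribe, {\it Necessary convexity conditions for the Hahn--Banach theorem in metrizable spaces}, Pacific J. Math. 44 (1973), 715--732.

\bibitem{Rock} R. T. Rockafellar, {\it Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sch} Th. Schlumprecht, {\it An arbitrarily distortable Banach space}, Israel J. Math. 76 (1991), 81--95.

\bibitem{Zheng} X. Y. Zheng, {\it Pareto solutions of polyhedral-valued vector optimization problems in Banach spaces}, Set-Valued Var. Anal. 17 (2009), 389--408.
\end{thebibliography}
\end{document}
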